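# Competitive Retrieval for Multiple Queries: Equilibrium Thresholds Beyond the First Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Publishers who compete for several queries must divide the content of a document among them. When only the first rank is rewarded, it is known exactly when the resulting ranking game has a pure Nash equilibrium. We extend this characterization to rewards at lower ranks. For top-$K$ rewards and more queries than publishers, we give a necessary and sufficient condition for a pure equilibrium. For arbitrary non-increasing rank weights, we find the number of queries at which pure equilibria cease to exist, up to an additive constant that depends only on the weights and the number of publishers. This threshold takes one of three forms. For fixed weights and a fixed number of publishers, the incentive to deviate in the most stable corpus grows linearly with the number of queries beyond the threshold. The last result also strengthens the known theorem for first-rank rewards.

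## 1 Introduction

Web publishers edit their documents in order to rise in the rankings of a search engine [1, 2]. A basic question about this competition is whether it has a resting point: a corpus in which no publisher gains from another edit.

Nachimovsky, Tennenholtz, Raiber and Kurland [3] answered the question for a game in which $n$ publishers divide the emphasis of their documents among $m$ queries, and the retrieval score peaks at emphasis $p$. Their main theorem says that a pure Nash equilibrium exists iff
$$p\le \frac{1}{\max\{\lceil 2m/n-1\rceil,\,1\}} .$$

The theorem assumes that only the first rank has value, although users also click on lower results [4]. It also leaves open whether a game without an equilibrium has a nearly stable corpus. We address both issues. Let rank $i$ be worth $w_i$, let $K<n$ be the number of ranks with positive value, and let $k=\lfloor 1/p\rfloor$.

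We first study top-$K$ utilities, where the first $K$ ranks have equal value. Assuming $n<m$ or $nk>Km$, we characterize exactly when a pure equilibrium exists. If in addition $n\ge K(K+1)$, the condition is
$$p\le \frac{1}{\max\{\lceil (K+1)m/n-1/K\rceil,\,1\}} .$$
For smaller $n$, a second family of equilibria can exceed this bound, and we determine its range as well. The case $K=1$ gives the whole theorem of [3].

We then allow any non-increasing weights. Equilibria exist for $m\le\kappa k$ and do not exist for $m>\kappa k+C$, where $C$ depends only on $n$ and $w$. Although the weights vary continuously, $\kappa$ is always one of
$$\frac nK,\qquad \min\Big\{\frac{n+1}{K+1},\frac{n-1}{K}\Big\},\qquad \frac n{K+1},$$
according to the value of $(w_1+\dots+w_K)/w_K$.

The paper makes three contributions:

- An exact characterization of equilibrium existence for top-$K$ utilities when $n<m$ or $nk>Km$ (Theorem 8).
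- The existence threshold for every weight vector, up to an additive constant independent of $m$ and $p$ (Theorem 13).
- Upper and lower bounds, both linear in $m-\kappa k$ for fixed $n$ and $w$, on the smallest attainable incentive to deviate (Theorem 13 and Corollary 14).

## 2 Related Work

Our starting point is the analysis of Nachimovsky et al. [3], which followed the single-query analysis of Raifer et al. [2]. We use two of its ideas: spreading peak emphasis evenly over the queries, and showing that a publisher who wins two queries outright can afford a third. Lemmas 2 and 5 adapt these ideas, and Lemma 3 generalizes the two-player equilibrium of [3]. The proof sketch in [3] also relies on winning documents being at the peak. This property can fail in our setting, and most of our effort goes into the queries on which it fails.

Nachimovsky and Tennenholtz [5] stabilize the first-rank game by adding static documents to the corpus. They point out that it is a Colonel Blotto game, and they use the deviation that gives up one tie in order to break the others. We use this deviation too. The guards in Lemma 4 have a role similar to that of their static documents, but are supplied by the publishers themselves.

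Mixed equilibria have been studied for multiplayer Blotto and Lotto games [6, 7] and for two-player Lotto games with caps [8], with one prize per battlefield. Lower ranks matter in work on top-$K$ recommendation [9], diversified search [10] and rank-based contests [11]. These use different strategy spaces and payoffs. Frongillo et al. [12] prove that winner-take-all position games have pure equilibria when there are sufficiently many players. We know of no earlier existence threshold for the game of [3] with rewards below the first rank, and of no earlier bounds on its approximate pure equilibria.

## 3 Game Theoretic Analysis

### 3.1 Game Definition

A ranking game $G=\langle n,m,p,w\rangle$ has $n\ge2$ players (publishers), queries $1,\dots,m$ and a parameter $p\in(0,1]$. The **strategy** of player $i$ is a document $d_i\in[0,1]^m$ with $\sum_j d_i^j\le1$. Its score for query $j$ is $f(d_i^j)$, where $f$ is strictly increasing on $[0,p]$ and non-increasing on $[p,1]$. Documents are ranked by score, and ties are broken uniformly at random, as in [5].

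The **rank weights** $w_1\ge\dots\ge w_n$ are not all equal. A player's **utility** $U_i$ is the expected weight of her rank, summed over the queries. We normalize $w_1=1$ and $w_n=0$, which does not affect equilibria. Let $K<n$ be the number of positive weights and let $S=\sum_i w_i$. The **top-$K$ game** has $w_1=\dots=w_K=1$. The game of [3] is the top-$1$ game.

The **regret** of a strategy profile is the supremum of the gains from unilateral deviations. A pure **Nash equilibrium** is a profile with regret $0$. We write $\varepsilon^*(G)$ for the infimum of the regret over all profiles. All strategies and equilibria in this paper are pure.

### 3.2 Game Analysis

We measure emphasis in units of $p$ and call $x_{ij}=d_i^j/p$ the **bid** of player $i$ on query $j$. Each player has the budget
$$B=1/p=k+r,\qquad k=\lfloor 1/p\rfloor\ge1,\quad 0\le r<1 .$$
A bid above $1$ is never better than a bid of $1$, so such deviations can be ignored. Such bids can also be removed from profiles.

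**Lemma 1.** *If some profile has regret at most $\varepsilon$, then some profile with all bids in $[0,1]$ has regret at most $2^n\varepsilon$.*

*Proof.* Take one player and replace each of her bids above $1$ by $1$. Her scores do not fall, so her utility rises by some $\eta\in[0,\varepsilon]$. No other player benefits, whatever document that player writes. Since utilities sum to $mS$, each other player loses at most $\eta$. The regret is therefore at most $2\varepsilon$. Repeat this for all players. ∎

From now on bids lie in $[0,1]$, so documents are ranked by bids. A bid of $1$ is a **peak**, and a player who makes it **holds** the query. The **load** $h_j$ is the number of holders of query $j$. The query is **open** if $h_j<K$, **full** if $h_j=K$, and **crowded** if $h_j>K$. On a full or crowded query each holder earns $S/h_j$ and the other players earn nothing.

Let $\tau_j$ and $\sigma_j$ be the $K$-th and $(K+1)$-st highest bids on query $j$. Thus $\tau_j<1$ on open queries, and $\sigma_j<\tau_j=1$ on full queries. Define
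$$\Delta=(K+1)m-nk .$$
There are at most $nk$ peaks, so a profile with $\ell$ open and $E$ full queries satisfies
$$\Delta\le E+(K+1)\ell. \tag{1}$$

We often place peaks in **round robin**: the queries are arranged in a cycle, and each player in turn puts her peaks on the next queries along it. This is possible if no player has more peaks than there are queries. The resulting loads differ by at most one. Unspecified bids are $0$.

**Lemma 2.** *If $\Delta\le0$, then $G$ has an equilibrium.*

*Proof.* If $k\ge m$, let every player hold every query. Otherwise place $k$ peaks per player in round robin. Every query is then crowded, so a deviating player earns only from peaks. A query $j$ that she holds pays $S/h_j$. A peak on a query $q$ that she does not hold pays $S/(h_q+1)\le S/h_j$. Hence she already has the best $k$ peaks. ∎

Since $n\ge K+1$, the remaining case $\Delta>0$ has $k<m$.

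### 3.3 Top-$K$ Utilities

In this subsection $G$ is a top-$K$ game, so $S=K$. Let
$$y=\Big\lfloor \frac{nk}{K+1}\Big\rfloor\ge k,$$
and note that $\Delta\le0$ iff $m\le y$. The characterization uses two conditions.

**(I)** $\Delta\le n/K$.

**(II)** Some integer $e$ with $0\le e\le nk-(K+1)y$ satisfies
$$\Big\lceil \frac{nk-e}{y}\Big\rceil (m-y)(n-K)\le K(n-e).$$

Since $\lceil nk/y\rceil\le n$, taking $e=0$ shows that
$$(m-y)(n-K)\le K\ \Longrightarrow\ \text{(II)}. \tag{2}$$

We begin by constructing an equilibrium under each condition.

**Lemma 3.** *If (II) holds, then $G$ has an equilibrium.*

*Proof.* By Lemma 2 we may assume $\ell:=m-y\ge1$. Take the smallest $e$ that satisfies (II), and put
$$h^+=\Big\lceil\frac{nk-e}{y}\Big\rceil,\qquad h^-=\Big\lfloor\frac{nk-e}{y}\Big\rfloor\ge K+1 .$$
We have $e\le K$, and $e=K$ would give $h^+\ell\le K$. Hence $e<K$.

Call $e$ players *leaders* and the rest *followers*. On the first $y$ queries, place $k-1$ peaks per leader and $k$ peaks per follower in round robin. These queries are crowded. As in Lemma 2, each player's peaks are a best choice of that many peaks among them.

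On each of the last $\ell$ queries, followers bid $r/\ell$ and leaders bid $(1+r)/(2\ell)>r/\ell$. From these queries a leader earns $\ell$. By (II), a follower earns
$$\ell-\frac{\ell(n-K)}{n-e}\ \ge\ \ell-\frac K{h^+}\ >\ \ell-1 .$$

A deviating player with $k$ peaks on the first $y$ queries has at most $r$ left. She therefore either bids exactly $r/\ell$ on each of the last $\ell$ queries, or is ranked last on one of them and earns at most $\ell-1$ from them.

Thus a follower cannot gain with $k$ peaks on the first $y$ queries. With fewer, she loses at least $K/h^+$ there and gains at most $K/h^+$ on the rest.

A leader cannot gain with at most $k-1$ peaks on the first $y$ queries. With $k$ peaks she gains at most $K/(h^-+1)<1$ there. On the rest she loses either at least $1$ or exactly $\ell(n-K)/(n-e+1)$. The latter exceeds $K/(h^-+1)$, because $e-1$ violates (II) and $\lceil (nk-e+1)/y\rceil=h^-+1$. ∎

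**Lemma 4.** *If (I) holds, then $G$ has an equilibrium.*

*Proof.* By Lemma 2 we may assume $\Delta\ge1$. If $n<2K$, then $\Delta=1$ and $m-y=1$, so (2) and Lemma 3 apply. Assume $n\ge2K$.

From $K\Delta\le nk=(K+1)m-\Delta$ we get $\Delta\le m$. Give $K$ slots to each of the first $\Delta$ queries and $K+1$ slots to each other query. List these $nk$ slots query by query, and deal them cyclically to the players, who put peaks on them. Each player receives $k$ distinct queries. The full query $j\le\Delta$ is held by the block of players $P_j=\{(j-1)K+1,\dots,jK\}$.

Let $b=\max\{\Delta,2\}$. Since $bK\le n$, the blocks $P_1,\dots,P_b$ are disjoint sets of players. The players of $P_{j+1}$, with indices modulo $b$, *guard* the full query $j$ by bidding $r$ on it.

Except on a full query that she holds, a player faces at least $K$ rival peaks on every query. There she earns only from peaks, and at most $K/(K+1)$ from each. A player who holds no full query already attains this bound with all $k$ peaks.

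A holder of the full query $j$ earns $1+(k-1)K/(K+1)$, so she could gain only with $k$ peaks outside $j$. Her bid on $j$ is then at most $r$. It is behind $K-1$ peaks and not ahead of the $K$ guards, so it earns at most $1/(K+1)$. Her total is at most $(kK+1)/(K+1)$, which is her current utility. ∎

For the converse, fix an equilibrium of a game with $\Delta>0$. Let $O$ be the set of open queries and let $\ell=|O|$. Let $u_{ij}$ be the amount that player $i$ earns on query $j$. Exactly one of the following holds:

- She **wins** the query: $x_{ij}>\sigma_j$ and $u_{ij}=1$. She still wins with any bid above $\sigma_j$.
- She **loses** it: $x_{ij}<\tau_j$ and $u_{ij}=0$.
- She **ties** on it: $x_{ij}=\tau_j=\sigma_j$ and $0<u_{ij}\le K/(K+1)$.

For the last bound, note that with $v$ winners, at least $K-v+1$ tied players share $K-v$ positions. Equality requires no winner and exactly $K+1$ tied players. Any player can win an open query by bidding above $\tau_j$, and a peak always earns a positive amount.

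Call a player **tight** if she spends her entire budget and ties wherever her bid is positive. Otherwise she is **loose**. A tight player wins no query. A loose player can save a positive amount without losing utility, and could use it to break a tie on an open query. Hence *a loose player ties on no open query*.

**Lemma 5.** *If no query is open, then (I) holds.*

*Proof.* Only peaks earn utility, and $k<m$. Every player therefore has exactly $k$ peaks, and all other bids are at most $r$. Suppose that a player holds two full queries. She can lower both bids to $(1+r)/2$ and still win them. After cancelling her losing bids, she can afford a peak on a new query, which is profitable. So each player holds at most one full query. This gives $KE\le n$, and (1) gives (I). ∎

**Lemma 6.** *If some query is open and some query is crowded, then (II) holds.*

*Proof.* Let player $i$ hold a crowded query $j$. Withdrawing this peak costs her $K/h_j<1$. The freed unit suffices to win any one open query, or to turn all her ties on open queries into wins. Hence she loses no open query, and
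$$\sum_{q\in O}(1-u_{iq})\le K/h_j. \tag{3}$$

Every open query thus pays a positive amount to at least $K+1$ players, so it has at most $K-1$ winners. In particular, some holder of $j$ ties on an open query and is tight. She ties on all open queries, and her other positive bids are peaks on crowded queries. Let $z$ be the number of these peaks. Then
$$B=z+T,\qquad T=\sum_{q\in O}\tau_q,\qquad 1\le z\le k .$$

We claim that no player loses an open query. Suppose that player $i$ does. She then holds no crowded query. Let $v$ be the number of full queries that she holds, and let $O'\subsetneq O$ be the set of open queries that she does not lose. Her budget gives $v+\sum_{q\in O'}\tau_q\le z+T$, so
$$v-z\le\sum_{q\in O\setminus O'}\tau_q<\ell-|O'| .$$
It follows that $U_i\le v+|O'|<\ell+\min\{v,z\}$. But she can bid just above $\tau_q$ on every open query and just above $\sigma_q<1$ on $\min\{v,z\}$ of her full queries. This costs less than $T+z$ and earns $\ell+\min\{v,z\}$. The contradiction proves the claim.

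So tight players tie on all open queries, and loose players win them all. The number $e$ of loose players is therefore at most $K-1$. No query is full, because its $K$ holders would be loose.

Each tight player holds exactly $z$ crowded queries. A loose player spends more than $T$ on $O$, so she holds at most $z-1$ crowded queries. If she held fewer, she could win $O$ for less than $T+1$ and add a peak on another crowded query. The $m-\ell$ crowded queries thus carry exactly $nz-e$ peaks. Consequently $nz-e\ge(K+1)(m-\ell)$, and so $m-\ell\le y$.

A crowded query of maximum load has a tight holder, who earns $(K-e)/(n-e)$ on each open query. By (3),
$$\Big\lceil\frac{nz-e}{m-\ell}\Big\rceil\,\ell\,(n-K)\le K(n-e). \tag{4}$$

If $m-\ell=y$, then $nz\ge(K+1)y\ge nk-K>n(k-1)$. So $z=k$ and $e\le nk-(K+1)y$, and (4) is (II). Otherwise $m-y\le\ell-1$, and (4) gives
$$(m-y)(n-K)\le\frac{Kn}{K+1}-(n-K)<K .$$
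Now (II) follows from (2). ∎

**Lemma 7.** *If some query is open and no query is crowded, then $m\le n\le Km/k$.*

*Proof.* Call $\tau_j$ the *price* of query $j$. Let $t\le m$ be the largest number such that the $t$ cheapest queries have total price less than $B$. Since some price is below $1$, we have $t\ge k$. Let $A_i$ be the set of queries that player $i$ does not lose.

We first show that $U_i\ge t$ for every $i$. Sort the queries by price, putting the full queries held by $i$ before the other full queries. Then $O\cup A_i$ is an initial segment. She can win each query in this segment for at most its price plus an arbitrarily small amount. She can earn something on any other query for exactly its price. If $|A_i|<t$, she could win the first $|A_i|$ queries and earn something on the next, which exceeds $U_i$. So $|A_i|\ge t$, and she can win the first $t$ queries. Hence $U_i\ge t$.

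Summing over the players gives $nk\le nt\le Km$. This proves the second inequality of the lemma, and shows that $t<m$.

The total price of $A_i$ is at most $B$. The $t+1$ cheapest queries cost at least $B$, and the last of them has positive price. Thus $|A_i|\le t+1$. In case of equality, $A_i$ is a set of $t+1$ cheapest queries and its total price is $B$.

Since no query is crowded, a loose player has no ties and wins all of $A_i$. For such a player put $\phi_i=B-\sum_{j\in A_i}\sigma_j$. She cannot keep her wins and also earn on another query, so
$$\phi_i\le\tau_q\qquad\text{for all } q\notin A_i. \tag{5}$$

Call query $j$ *untied* if $\sigma_j<\tau_j$. We claim that
$$\sum_{i\text{ loose}}\phi_i\ \ge\sum_{j\text{ untied}}\tau_j. \tag{6}$$
Indeed, $\phi_i\ge\sum_{j\in A_i}(x_{ij}-\sigma_j)+\sum_{j\notin A_i}x_{ij}$, and all these terms are nonnegative. On an untied query $j$, a winner is loose and contributes at least $\tau_j-\sigma_j$. If $\sigma_j>0$, a player who bids $\sigma_j$ is also loose and contributes $\sigma_j$. This proves (6).

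Now suppose that $m>n$.

*Case 1: all players are loose.* All queries are untied, so all prices are positive and each query is lost by exactly $n-K$ players. The integers $m-|A_i|$ differ by at most one, and their average is $m(n-K)/n>n-K$. So all of them are at least $n-K$, and one is larger. Averaging (5) over $q$ gives
$$\sum_i\phi_i\le\sum_i\frac1{m-|A_i|}\sum_{q\notin A_i}\tau_q<\sum_q\tau_q ,$$
which contradicts (6).

*Case 2: some player is tight.* Every tight player $i$ satisfies $1\le t\le U_i\le|A_i|K/(K+1)$. This forces $|A_i|=t+1$, $t\le K$ and $U_i\le K$. The average utility is $Km/n>K$, so some loose player $i'$ wins at least $K+1$ queries. Hence $t=K$ and $|A_{i'}|=K+1$.

Every tight player now earns exactly $K/(K+1)$ on each of her $K+1$ ties. So every query with a tie has no winner and exactly $K+1$ tied players, all of them tight. By double counting, the number of such queries equals the number $n'$ of tight players.

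Fix a tight player $i$. The sets $A_i$ and $A_{i'}$ are disjoint, and each is a set of $K+1$ cheapest queries. All their members therefore have the minimum price, which is $\tau_{\min}=B/(K+1)>0$. Every loose player loses the queries of $A_i$. By (5) and (6),
$$(m-n')\,\tau_{\min}\le(n-n')\,\tau_{\min},$$
which contradicts $m>n$. ∎

**Theorem 8.** *The top-$K$ game has a pure Nash equilibrium if (I) or (II) holds. If $n<m$ or $nk>Km$, then it has one only if (I) or (II) holds.*

*Proof.* Sufficiency is given by Lemmas 3 and 4. For necessity, (I) holds if $\Delta\le0$. If $\Delta>0$, take an equilibrium with bids in $[0,1]$, which exists by Lemma 1. It falls under one of Lemmas 5, 6 and 7, and the hypothesis excludes Lemma 7. ∎

**Corollary 9.** *Let $n\ge K(K+1)$, and assume that $n<m$, or $nk>Km$, or $K=1$. The top-$K$ game has a pure Nash equilibrium iff*
$$p\le\frac1{\max\{\lceil (K+1)m/n-1/K\rceil,\,1\}} .$$

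*Proof.* The displayed inequality is equivalent to (I). The assumption $n\ge K(K+1)$ is equivalent to $(K+1)(n-K)\ge Kn$. Under it, (II) implies $m-y\le1$, so $\Delta\le K+1\le n/K$ and (I) holds. Now apply Theorem 8. For $K=1$, the only case outside its hypothesis is $n=m$ with $k=1$, and there (I) holds. ∎

The bound $K(K+1)$ is sharp. For any $K<n<K(K+1)$, the game with $p=1/(K+1)$ and $m=n+1$ satisfies (II) but not (I).

Unlike the top-$1$ game, a top-$K$ game can lack an equilibrium when publishers outnumber queries. By Corollary 9, this happens for $K=2$, $n=7$, $m=6$ and $p=1/2$.

The hypothesis of the second part of Theorem 8 cannot simply be dropped. Let $n=m$ and $k\le K$, and let player $i$ bid $B/(K+1)$ on the queries $i,\dots,i+K$ modulo $m$. Each player earns $K$. A deviating player either earns on at most $K$ queries or ties on exactly $K+1$, so this is an equilibrium. Yet for $K\ge2$ and $n\ge K(K+1)$, both (I) and (II) fail.

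### 3.4 General Rank Weights

We now allow any weights. A holder of a full query may lower her bid, keep rank $K$, and use the savings to become the $h$-th holder of another query. The gain from this exchange is
$$\gamma_h=w_K+\frac Sh-\frac SK .$$
The signs of $\gamma_{K+1}$ and $\gamma_{K+2}$ divide the weight vectors into three classes. Each class has its own coefficient $\kappa\ge n/(K+1)\ge1$.

| Class | Signs | Equivalent condition | $\kappa$ |
|---|---|---|---|
| steep | $\gamma_{K+1}\le0$ | $S/w_K\ge K(K+1)$ | $n/K$ |
| intermediate | $\gamma_{K+2}\le0<\gamma_{K+1}$ | $K(K+2)/2\le S/w_K<K(K+1)$ | $\min\{\frac{n+1}{K+1},\frac{n-1}K\}$ |
| flat | $\gamma_{K+2}>0$ | $S/w_K<K(K+2)/2$ | $n/(K+1)$ |

Top-$K$ weights are flat. The weights $(1,\beta,0,\dots,0)$ are steep for $0<\beta\le1/5$, intermediate for $1/5<\beta\le1/3$, and flat for $\beta>1/3$.

**Lemma 10.** *If $m\le\kappa k$, then $G$ has an equilibrium.*

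*Proof.* By Lemma 2 we may assume $\Delta>0$, which rules out flat weights.

For steep weights we have $Km\le nk<(K+1)m$. Place $k$ peaks per player in round robin, so that all loads are $K$ or $K+1$.

For intermediate weights, $m\le\kappa k$ is equivalent to $\Delta\le\min\{k,m-k\}$. Let players $1,\dots,K$ hold the first $\Delta$ queries. Complete every player to $k$ peaks in round robin on the other $m-\Delta\ge k$ queries. These receive $nk-K\Delta=(K+1)(m-\Delta)$ peaks, so each has load $K+1$.

Fix a player in either profile. A bid below the peak earns at most $w_K$ on a full query that she holds, and nothing elsewhere. Define the *premium* of a query to be $S/K-w_K$ if it is a full query that she holds, and otherwise the amount that her peak would earn on it. Any document earns her at most $w_K$ times the number of full queries that she now holds, plus the premiums of its peaks. Her current document attains this bound. It remains to check that she holds $k$ queries of largest premium.

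For steep weights, her queries have premium at least $S/(K+1)$, and the others have premium at most $S/(K+1)$. For intermediate weights, the same is true for players $K+1,\dots,n$. For players $1,\dots,K$ it is true with $S/(K+2)$ in place of $S/(K+1)$. ∎

For the converse, fix a profile with bids in $[0,1]$ and regret at most $\varepsilon$. Call a quantity **small** if it is at most $C(1+\varepsilon)$ for a constant $C$ that depends only on $n$ and $w$. The **type** of a query consists of its set of holders and the weak order of the players by their bids. The number of possible types depends only on $n$.

**Lemma 11.** *The number of open queries is small.*

*Proof.* It suffices to bound the size of the set $J$ of open queries of one type. Refine its weak order to a linear order, and let $a$ and $b$ be the players in positions $K$ and $K+1$. For $j\in J$ we have $x_{aj}=\tau_j<1$ and $x_{bj}=\sigma_j$. Let $\delta$ be the smallest positive difference between two weights, divided by $n$.

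Suppose first that the weights are not constant on the ranks that $a$ shares with the players whose bid equals hers. Then an arbitrarily small raise on any query of $J$ gains her at least $\delta$. She can pay for these raises from unspent budget, or by cancelling one positive bid at a loss of at most $1$. So $\varepsilon\ge\delta(|J|-1)-1$, and $|J|$ is small.

Otherwise $\sigma_j<\tau_j$ on $J$, since $w_K>w_{K+1}$. On each $j\in J$, player $a$ earns exactly $w_K$ and keeps this amount with any bid above $\sigma_j$. Player $b$ earns nothing there, and would earn at least $w_K$ with any bid above $\tau_j$.

Let $N=\lfloor|J|/2\rfloor$, which we may assume is positive. Choose disjoint sets $J^-,J^+\subseteq J$ of size $N$ and a number $\pi>0$ such that $\tau_j\le\pi$ on $J^-$ and $\tau_j\ge\pi$ on $J^+$. Suppose that $b$ can free an amount $N\pi/4$, without touching her bids on $J^-$, at a utility loss of at most $\Lambda$. She can then bid above $\tau_j$ on $\lceil N/4\rceil-1$ queries of $J^-$, so
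$$\varepsilon\ge w_K(N/4-1)-\Lambda. \tag{7}$$

If $\sum_{j\in J^+}\sigma_j\ge N\pi/2$, then (7) holds with $\Lambda=0$ and we are done. So assume that $\sum_{j\in J^+}(\tau_j-\sigma_j)>N\pi/2$. Then $a$ can free $N\pi/2$ on $J^+$ without loss.

Let $D$ be the set of queries $q$ whose gap $g_q=x_{bq}-x_{aq}$ is positive. It is disjoint from $J$. Let $u$ be the unspent budget of $b$. Since the two players have the same budget,
$$u+\sum_{q\in D}g_q\ \ge\ \sum_{j\in J^+}(\tau_j-\sigma_j)\ >\ N\pi/2. \tag{8}$$

Call $q\in D$ *idle* if $b$ can lower her bid to any value above $x_{aq}$ without loss. If $q\in D$ is not idle, then $a$ gains at least $\delta$ by matching the bid of $b$. To see this, let $\rho-1$ be the number of bids above $x_{bq}$, and let $\rho'$ be the number of bids above $x_{aq}$. With a bid in $(x_{aq},x_{bq}]$, player $b$ has a rank in $[\rho,\rho']$, so $w_\rho>w_{\rho'}$. Player $a$ currently has rank $\rho'+1$ or worse. After matching, she has rank $\rho'+1$ or better, and rank $\rho$ with probability at least $1/n$.

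Put $\lambda=2\pi/w_K$ and $\nu=Nw_K/8$, so that $\nu\lambda=N\pi/4$. Call a non-idle query of $D$ *short* if its gap is at most $\lambda$, and *long* otherwise.

If the short gaps sum to at least $N\pi/4$, there are at least $\nu$ of them. Player $a$ can afford to close $\lfloor\nu\rfloor$ of these gaps, so $\varepsilon\ge\delta\lfloor\nu\rfloor$.

Otherwise, by (8), the sum of $u$, the idle gaps and the long gaps exceeds $N\pi/4$. If there are at least $\lceil\nu\rceil$ long queries, let $b$ cancel her bids on $\lceil\nu\rceil$ of them. If there are fewer, let her cancel her bids on all long queries, lower each idle bid to just above $x_{aq}$, and use $u$. Either way she frees $N\pi/4$ at a loss of at most $\nu+1$. By (7), $\varepsilon\ge\nu-2$.

In both cases $\nu$ is small, and so is $|J|$. ∎

**Lemma 12.** *Let $h\in\{K+1,K+2\}$ satisfy $\gamma_h>0$. Let $J$ be a set of full queries of one type, and let $a$ be one of their holders. Let $R$ be a set of queries that $a$ does not hold, with loads between $K$ and $h-1$. Then $M=\min\{|J|,|R|\}$ is small.*

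*Proof.* Put $\Sigma=\sum_{j\in J}\sigma_j\le|J|$. One player bids $\sigma_j$ on every $j\in J$ and earns nothing there. She could replace these bids by $\lfloor\Sigma\rfloor$ peaks on $J$ and gain $\lfloor\Sigma\rfloor S/(K+1)$. So $\Sigma$ is small.

Let $a$ lower $M$ of her peaks on $J$ to just above $\sigma_j$. She loses $S/K-w_K$ on each and frees more than $M-\Sigma-1$. This pays for at least $M-\Sigma-2$ new peaks on $R$, where she earned nothing. Each is worth at least $S/h$. Hence
$$\varepsilon\ge M\gamma_h-(\Sigma+2)S/h ,$$
and $M$ is small. ∎

**Theorem 13.** *For every $n\ge2$ and all weights $1=w_1\ge\dots\ge w_n=0$, there is a constant $C=C(n,w)>0$ such that the following hold for all $m\ge1$ and $p\in(0,1]$.*

1. *If $m\le\kappa k$, then $G$ has a pure Nash equilibrium.*
2. *If $m>\kappa k$, then*
$$\frac{m-\kappa k}{C}-1\ \le\ \varepsilon^*(G)\ \le\ \lceil m-\kappa k\rceil .$$

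*In particular, $G$ has no pure Nash equilibrium if $m>\kappa k+C$.*

*Proof.* Part 1 is Lemma 10. For the upper bound in part 2, play an equilibrium on $\lfloor\kappa k\rfloor$ of the queries and bid $0$ on the rest. A deviation gains nothing in total on the former, and at most $1$ on each of the other $\lceil m-\kappa k\rceil$ queries.

For the lower bound, by Lemma 1 it suffices to show that $m-\kappa k$ is small for the profile fixed above. Note that $k<m$. Let the profile have $\ell$ open and $E$ full queries. By Lemma 11 and (1), both $\ell$ and $\Delta-E$ are small. If $E=0$, we are done, since $m-\kappa k\le\Delta/(K+1)$. Otherwise let $J$ be a largest set of full queries of one type, and let $H$ be their set of holders.

*Steep weights.* Here $K(m-\kappa k)=\Delta-m\le\Delta-E$, which is small.

*Intermediate weights.* Here
$$m-\kappa k=\max\Big\{\frac{\Delta-k}{K+1},\ \frac{\Delta-(m-k)}{K}\Big\},$$
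so it suffices to show that $E-k$ and $E-(m-k)$ are small.

Let $J'$ be the set of full queries of a type whose holder set $H'$ differs from $H$. Apply Lemma 12 to $J$ with $a\in H\setminus H'$, $R=J'$ and $h=K+1$. Since $|J'|\le|J|$, it shows that $|J'|$ is small. Hence $E-|F|$ is small, where $F$ is the set of all full queries with holder set $H$.

A player in $H$ holds all of $F$, so $|F|\le k$. A player outside $H$ earns nothing on $F$ and spends at most $m-|F|$ elsewhere. If $|F|>m-k$, she can therefore add $|F|-(m-k)$ peaks on $F$, each worth $S/(K+1)$. So $|F|-(m-k)$ is small, as required.

*Flat weights.* Here $(K+1)(m-\kappa k)=\Delta\le(K+1)(m-k)$. As $\Delta-E$ is small, it suffices to show that $\min\{E,m-k\}$ is small. Since $E$ is at most $|J|$ times the number of types, we may replace $E$ by $|J|$.

Let $Y$ be the set of queries with load at least $K+2$. Each has a holder outside $H$, so some player outside $H$ holds at least $|Y|/n$ of them. Each peak that she moves from $Y$ to $J$ gains her at least $S/(K+1)-S/(K+2)$. Thus $\min\{|J|,|Y|\}$ is small.

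Take $a\in H$, and let $R$ be the set of queries of load $K$ or $K+1$ that she does not hold. By Lemma 12 with $h=K+2$, $\min\{|J|,|R|\}$ is small. She holds at most $k$ queries, so $m-k\le|R|+|Y|+\ell$. Therefore
$$\min\{|J|,m-k\}\le\min\{|J|,|R|\}+\min\{|J|,|Y|\}+\ell ,$$
and the right side is small. ∎

The weights $(1,0,\dots,0)$ are flat with $\kappa=n/2$. This gives a quantitative form of the nonexistence result of [3].

**Corollary 14.** *Fix $n\ge2$. In the game where only the first rank is rewarded,*
$$\varepsilon^*(G)=\Theta\Big(m-\frac n2\Big\lfloor\frac1p\Big\rfloor\Big)$$
*as $m-\frac n2\lfloor 1/p\rfloor\to\infty$, with constants that depend only on $n$.*

## 4 Conclusions

We extended the equilibrium characterization for multiple-query ranking games beyond first-rank rewards. For top-$K$ utilities the characterization is exact when $n<m$ or $nk>Km$. For arbitrary rank weights, the threshold on the number of queries is $\kappa\lfloor1/p\rfloor$, up to an additive constant that depends on $n$ and $w$. For fixed $n$ and $w$, the smallest attainable regret grows linearly beyond this threshold.

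Two questions remain open. The first is an exact characterization of top-$K$ games with $K\ge2$ and $m\le n\le Km/k$, where equilibria exist that conditions (I) and (II) do not capture. The second is the exact additive term in the threshold for general weights.
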